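# Mobility edge in the self-consistent theory of localization: solution at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model with unit hopping on the Bethe lattice of sufficiently large branching number $K$, with on-site energies uniform in an interval of width $W$. We bound the Abou-Chacra–Thouless–Anderson integral operator from both sides by $2\times2$ matrices and prove a closed equation for the border between absolutely continuous and pure point spectrum. Its error amounts to moving one end of the disorder interval by a bounded distance. The critical disorder is $W_*-(1+o(1))/\ln K$, where $W_*=2K\big(L+\sqrt{L^2+\pi^2/12}\big)$ and $L=\ln(W_*/2)$. The formula of Altshuler, Ioffe and Kravtsov therefore falls short by $(\pi^2/12+o(1))K/\ln K$. The whole spectrum is purely absolutely continuous up to $W=(\frac12+o(1))K\ln K$, and no further. For $W/(K\ln K)$ fixed between $1$ and $1+\sqrt2$, the mobility edges stay within a bounded distance of $\pm W/2$. For Lipschitz densities with at most Cauchy tails and $W\gtrsim K\ln K$, we obtain an explicit criterion with relative error $O(1/W)$. In each case the transition is confined to a window; we do not show that it is a single point.

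## I. Introduction

On the Bethe lattice, the theory of Abou-Chacra, Thouless and Anderson [1] places the localization transition where the leading eigenvalue of an integral operator equals $1/K$. This eigenvalue is not known in closed form. The usual large-$K$ approximations to it are controlled by $1/\ln K$, which decreases very slowly.

Altshuler, Ioffe and Kravtsov [2,3] improved these approximations by using an inversion symmetry of products of Green's functions along a path. They replaced the correlated factors by independent ones, drawn from an effective distribution with the same symmetry. Take box disorder of width $W$ and energy $\omega$, and put
$$a=W/2-|\omega|,\qquad b=W/2+|\omega| .$$
For $a>1$ their ansatz gives the mobility edge
$$2K\ln(ab)=W-\frac1a-\frac1b. \tag{1}$$
At $\omega=0$ this agrees well with numerics. Their phase diagram also has a threshold $W_{\min}$, quoted as being of order $K$, below which extended states reach the spectral edge.

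Rigorous results are much less precise. Aizenman and Warzel [4] proved that for $W<(\sqrt K-1)^2$ the spectrum is absolutely continuous near its edges. Drogin and Smart [5] covered the entire spectrum for bounded, sufficiently regular disorder that is weak enough. Bapst [6] obtained the leading order $K\ln K$ of the critical disorder, with its constant, for Lipschitz densities. Aggarwal and Lopatto [7] proved that there are sharp mobility edges at large $K$ for regular densities of unbounded support. The theorems of Refs. [6,7] locate the transition with an error $o(K\ln K)$, and neither covers the box distribution.

Here we determine how far Eq. (1) and the threshold $W_{\min}$ can be improved. We show that at large $K$ the border of the extended phase is $W=K\Phi(a,b)$, up to a bounded shift of $a$, where
$$\Phi(a,b)=\begin{cases}\ln(ab)+\sqrt{2\ln^2a+2\ln^2b+\pi^2/3}, & a\ge1,\\[3pt] \ln(b/|a|), & a\le-1,\end{cases} \tag{2}$$
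and $\Phi$ is interpolated linearly in $a$ on $[-1,1]$. This is Theorem 1. It yields $W_{\min}\simeq\frac12K\ln K$, and it shows that Eq. (1) fails already at leading order near $|\omega|=W/2$. Theorem 2 gives the critical disorder, a number of size $4K\ln K$, with an additive error $o(1/\ln K)$. Theorem 3 treats Lipschitz densities, including the class of Ref. [7].

## II. The models

On the infinite tree in which every site has $K+1\ge3$ neighbors, let
$$H=\sum_i\epsilon_i|i\rangle\langle i|+\sum_{i\sim j}|i\rangle\langle j| .$$
The $\epsilon_i$ are independent, with density $W^{-1}p(\epsilon/W)$. We consider two cases:

- *Box disorder:* $p$ is the indicator of $[-\frac12,\frac12]$. The spectrum is almost surely $|\omega|\le W/2+2\sqrt K$, and by symmetry we may take $\omega\ge0$.
- *Smooth disorder:* $p$ is Lipschitz and $p(x)\le C/(1+x^2)$.

Brackets $\langle\cdot\rangle$ denote expectation, and $x\wedge y=\min(x,y)$.

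Put $z=\omega-i\eta$ with $\eta>0$. On a rooted branch, let $G_i$ be the diagonal element of $(z-H)^{-1}$ at $i$, with $H$ restricted to the subtree below $i$. Then $\mathrm{Im}\,G_i>0$, and
$$G_i=\frac1{z-\epsilon_i-\sum_{j(i)}G_j}, \tag{3}$$
where $j(i)$ runs over the $K$ children of $i$. For almost every $\omega$, the limit $G(\omega-i0)$ almost surely exists and is finite and nonzero.

We use two published criteria, valid for any open set $J$ of energies.

**(AC)** [4, Proposition 2.2 and Lemma 4.1]. Suppose that for almost every $\omega\in J$ one has $\mathrm{Im}\,G(\omega-i0)>0$ with positive probability. Then this probability is one, and almost surely $H$ has purely absolutely continuous spectrum throughout $J$.

**(PP)** [8]. Suppose that for almost every $\omega\in J$ one has $\lim_{\eta\to0}\eta^{-1}\mathrm{Im}\,G<\infty$ almost surely. Then almost surely the spectrum in $J$ is pure point.

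Both hypotheses pass from a branch to the full lattice, whose diagonal Green's function is given by Eq. (3) with $K+1$ terms. All spectral statements below hold almost surely.

## III. Cavity equations on the real axis

Take a path $x_0,x_1,\dots,x_n$ in which each site is the parent of the preceding one and $x_n$ is the root. For $v_k=G_{x_k}$, Eq. (3) reads
$$v_k=\frac1{\xi_k-v_{k-1}},\qquad \xi_k=z-\epsilon_{x_k}-\sum_{j(x_k),\,j\ne x_{k-1}}G_j . \tag{4}$$
The variables $v_0,\xi_1,\dots,\xi_n$ are independent. The Green's function between $x_1$ and the root is $v_1\cdots v_n$.

Let $\zeta$ be a standard Cauchy variable. For $\eta\ge0$, call a real random variable $X$ a *real solution* if
$$X\overset{d}{=}\frac1{\omega-\epsilon+\eta\zeta-\sum_{j=1}^KX_j}, \tag{5}$$
where the $X_j$ are copies of $X$ and all variables on the right are independent. To a real solution we attach
$$S=\eta\zeta-\sum_{j=1}^{K-1}X_j,\qquad F=\text{density of }\ \omega-\epsilon+S . \tag{6}$$
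We will not need uniqueness. Averaging over $\epsilon$ in Eq. (5) shows that every real solution has a density bounded by
$$\frac{\|p\|_\infty}{Wx^2}. \tag{7}$$

Complex solutions produce real ones by a known device [9,10]. For complex $w$, write $\hat w=\mathrm{Re}\,w+|\mathrm{Im}\,w|\,\zeta$, with a new independent $\zeta$ each time. The Cauchy law has three standard properties:

- $1/\hat w$ has the law of $\widehat{1/w}$;
- $\hat w-\hat w'$ has the law of $\widehat{w-w'}$ when the imaginary parts of $w,w'$ have opposite signs;
- $\langle\ln|\hat w|\rangle=\ln|w|$.

By the first two, $X=\hat G$ is a real solution.

Now run Eq. (4) with inputs $\hat v_0,\hat\xi_1,\dots,\hat\xi_n$, and call the outputs $\tilde v_k$. Given the disorder, $\tilde v_k$ has the law of $\hat v_k$. The conditional mean of $\sum_k\ln|\tilde v_k|$ is therefore $\sum_k\ln|v_k|$. Jensen's inequality gives
$$\big\langle|v_1\cdots v_n|^s\big\rangle\le\big\langle|\tilde v_1\cdots\tilde v_n|^s\big\rangle,\qquad 0<s<1. \tag{8}$$
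On the right, the chain starts from $X$ and is driven by independent variables of density $F$.

In the other direction we use transfer matrices. Put
$$t(\xi)=\begin{pmatrix}\xi&-1\\1&0\end{pmatrix},\qquad T_n=t(\xi_n)\cdots t(\xi_1),$$
and let $e$ be the unit vector along $(1,v_0)$. Since $t(\xi_k)(1,v_{k-1})^{\mathsf T}=v_k^{-1}(1,v_k)^{\mathsf T}$, we have
$$|v_1\cdots v_n|^2=\frac{1+|v_n|^2}{1+|v_0|^2}\,\|T_ne\|^{-2}. \tag{9}$$

**Lemma 1.** *Let $\omega$ be at distance less than $2\sqrt K$ from the support of $\epsilon$. Suppose that $X=G(\omega-i0)$ almost surely exists and is finite, nonzero and real. Then $X$ has full support, and at $\eta=0$*
$$\limsup_{n\to\infty}\big\langle\|T_ne\|^{-1}\big\rangle^{1/n}\le1/K .$$

This is a version of the resonant delocalization criterion of Aizenman and Warzel. Their Theorem 2.5 assumes unbounded disorder, so we give a proof in Appendix A.

## IV. Reduction to a two-by-two matrix

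Moments of the real chain are generated by the operator
$$(P_sh)(v)=\int F(u+v)\,|u|^{-s}\,h(1/u)\,du .$$
Indeed, $(P_s^nh)(v_0)$ is the mean of $|v_1\cdots v_n|^sh(v_n)$ given $v_0$. This is the operator of Refs. [1,6], up to transposition and a change of variables. In the notation of Ref. [2], $s=2m$.

The main idea is to measure a function $h\ge0$ by its extreme values where $|v|\le1$, and by an integral elsewhere:
$$h^+=\sup_{|v|\le1}h,\qquad h^-=\inf_{|v|\le1}h,$$
$$[h]=\int_{|v|>1}h(v)|v|^{s-2}dv=\int_{|u|<1}h(1/u)|u|^{-s}du .$$
For $0\le s\le2$ define
$$B_s(v)=\int_{|u|>1}\frac{F(u+v)}{|u|^s}\,du,\qquad Q_s=\iint_{|u|,|v|>1}\frac{F(u+v)}{|u|^s|v|^{2-s}}\,du\,dv .$$
Let $B_s^\pm$ be the supremum and infimum of $B_s(v)$ over $|v|\le1$, and $f^\pm$ those of $F(x)$ over $|x|\le2$. These extrema are also taken over all real solutions with $0\le\eta\le W^{-3}$. Let $Q_s^\pm$ be the extrema of $Q_s$ over the same solutions.

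Split the integral defining $P_sh$ at $|u|=1$. For $|v|\le1$ the two parts are at most $B_s^+h^+$ and $f^+[h]$. If we instead integrate them against $|v|^{s-2}$ over $|v|>1$, they are at most $Q_s^+h^+$ and $B_{2-s}^+[h]$. The lower bounds follow in the same way. Componentwise,
$$\begin{pmatrix}(P_sh)^+\\ [P_sh]\end{pmatrix}\le M_s^+\begin{pmatrix}h^+\\ [h]\end{pmatrix},\qquad \begin{pmatrix}(P_sh)^-\\ [P_sh]\end{pmatrix}\ge M_s^-\begin{pmatrix}h^-\\ [h]\end{pmatrix},\qquad M_s^\pm=\begin{pmatrix}B_s^\pm&f^\pm\\Q_s^\pm&B_{2-s}^\pm\end{pmatrix}. \tag{10}$$
The symmetry $m\to1-m$ of Refs. [1,2] exchanges the diagonal entries. At the symmetric point $s=1$ the larger eigenvalue is
$$I^\pm=B_1^\pm+\sqrt{f^\pm Q_1^\pm}. \tag{11}$$

**Proposition.** *Let $K\ge2$, let the disorder be box or smooth, and let $J$ be an open set of energies.*

*(a) If $KI^+<1$ on $J$, the spectrum in $J$ is pure point.*

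*(b) If $KI^->1$ on $J$, and every $\omega\in J$ is at distance less than $2\sqrt K$ from the support of $\epsilon$, the spectrum in $J$ is purely absolutely continuous.*

*Proof.* (a) We use fractional moments [11]. For $s<1$, Hölder's inequality and $Q_0\le2$ give
$$B_s^+\le(B_1^+)^s,\qquad B_{2-s}^+\le B_1^+,\qquad Q_s^+\le2^{1-s}(Q_1^+)^s .$$
So we can fix $s<1$ for which $M_s^+$ has spectral radius below $1/K$.

The function $h=1$ has $h^+=1$ and $[h]=2/(1-s)$. By Eqs. (7) and (10), the right side of Eq. (8) is
$$\langle(P_s^n1)(X)\rangle\le(P_s^n1)^++C[P_s^n1]\le C\|(M_s^+)^n\|,$$
uniformly in $n$ and $0<\eta\le W^{-3}$.

The quantity $\eta^{-1}\mathrm{Im}\,G$ is the sum of the squared moduli of the Green's functions from the root to all sites. Hence
$$\big\langle(\eta^{-1}\mathrm{Im}\,G)^{s/2}\big\rangle\le C\sum_nK^n\|(M_s^+)^n\|<\infty .$$
Monotone convergence as $\eta\to0$ gives the hypothesis of (PP).

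(b) Suppose that $G(\omega-i0)$ is almost surely finite, nonzero and real. It is then a real solution with $\eta=0$. Let $h$ be the indicator of $[-1,1]$. For even $n$, Eq. (10) gives
$$(P_1^nh)^-\ge\big((M_1^-)^n\big)_{11}\ge\tfrac12(I^-)^n .$$
By Eq. (9),
$$\sqrt2\,\langle\|T_ne\|^{-1}\rangle\ge\tfrac12\,\mathbb P(|X|\le1)\,(I^-)^n .$$
This contradicts Lemma 1, so (AC) applies. ∎

## V. Real part of the self-energy at large connectivity

From here through Sec. VIII, the estimates assume that $W\ge g_0K\ln K$ for a fixed $g_0>0$ and that $K$ is large. For box disorder we take $g_0=1/4$. Constants depend only on $p$ and $g_0$, and $o(1)$ refers to $K\to\infty$. With $\gamma=K/W$ we have
$$\gamma=o(1),\qquad \gamma\ln W\le C. \tag{12}$$

**Lemma 2.** *There is a constant $a_0$ such that the following hold uniformly over real solutions with $\eta\le W^{-3}$.*

*(i) $\mathbb P(|S|>t)\le C\gamma/t$ for $t\ge a_0/2$. Consequently $\langle|S|\wedge W\rangle\le C$ and $\langle(|S|\wedge W)^2\rangle\le CK$.*

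*(ii) For box disorder and $-2\sqrt K\le a\le-a_0$, one has $\mathbb P(|S|>|a|/2)\le C\gamma^2/a^2$.*

*(iii) For box disorder, $|\omega|\le W/4$ and $W/4\le t\le W$, one has $\mathbb P(|S|>t)=(2+o(1))\gamma/t$.*

*Proof.* Equation (7) gives $\mathbb P(|X|>y)\le C/(Wy)$. Integrating, for $y$ above a constant $y_0\ge1$,
$$K\langle|X|\wedge y\rangle\le\gamma\,(1+C\ln(Wy))\le y,\qquad K\langle(|X|\wedge y)^2\rangle\le C\gamma y .$$
Bennett's inequality [12] implies that a sum of independent variables in $[0,y]$, of total variance at most $\sigma^2$, exceeds its mean by $2y$ with probability at most $(\mathrm e\sigma^2/2y^2)^2$. Thus $\sum_j(|X_j|\wedge y)>3y$ has probability at most $C\gamma^2/y^2$.

The same bound holds for the probability that two of the $|X_j|$ exceed $y$. Also $\mathbb P(\eta|\zeta|>y)\le\eta/y$. Therefore
$$\mathbb P\Big(\big|\,|S|-\max_j|X_j|\,\big|>4y\Big)\le C\gamma^2/y^2+\eta/y . \tag{13}$$
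This also holds for the sum $S'$ with $K$ terms in place of $K-1$. Take $a_0=16y_0$. Choosing $y=t/8$ proves the tail bound in (i) for both $S$ and $S'$. The moment bounds follow by integration and Eq. (12).

For box disorder, the density of $1/X$ at $x$ is $W^{-1}\mathbb P(x-b\le S'\le x+a)$.

In case (ii) this density is at most $C\gamma/(W|a|)$ for $|x|\le1$, by (i). Hence $K\,\mathbb P(|X|>|a|/4)\le C\gamma^2/a^2$. Now use Eq. (13) with $y=|a|/16$.

In case (iii) it equals $(1-o(1))/W$ for $|x|\le1$. Hence $\mathbb P(\max_j|X_j|>t)=(2+o(1))\gamma/t$ for $t$ of order $W$. Now use Eq. (13) with $y=W^{3/4}$. ∎

## VI. Phase diagram for the box distribution

At $s=1$, the quantities $B_1(v)$ and $Q_1$ are the integrals of $F(x+v)\beta(x)$ and of $F(x)q(x)$, where
$$\beta(x)=\frac{\mathbf 1_{|x|>1}}{|x|},\qquad q(x)=(\beta*\beta)(x)=\frac2{|x|}\Big[\ln(1+|x|)+\mathbf 1_{|x|>2}\ln(|x|-1)\Big]. \tag{14}$$
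The two terms of $q$ come from arguments of opposite and of equal signs.

Let $\mathcal B$ and $\mathcal Q$ be the odd primitives of $\beta$ and $q$. For $x\ge2$, standard dilogarithm identities give
$$\int_0^x\frac{\ln(1+y)}y\,dy=\tfrac12\ln^2x+\frac{\pi^2}6+\mathrm{Li}_2(-1/x),$$
$$\int_2^x\frac{\ln(y-1)}y\,dy=\tfrac12\ln^2x-\frac{\pi^2}{12}+\mathrm{Li}_2(1/x).$$
Thus, for $x\ge2$,
$$\mathcal B(x)=\ln x,\qquad \mathcal Q(x)=2\ln^2x+\frac{\pi^2}6+O(x^{-2}). \tag{15}$$

Since $\omega-\epsilon$ is uniform on $[-a,b]$, we have the exact expressions
$$\begin{aligned}WB_1(v)&=\langle\mathcal B(a-S+v)+\mathcal B(b+S-v)\rangle,\\ WQ_1&=\langle\mathcal Q(a-S)+\mathcal Q(b+S)\rangle,\\ WF(x)&=\mathbb P(x-b\le S\le x+a).\end{aligned} \tag{16}$$
Setting $S=v=x=0$ and inserting the result in Eq. (11) leads to Eq. (2). The following theorem controls the error of this step.

**Theorem 1.** *There are absolute constants $K_0$ and $C_0$ such that the following holds for box disorder and $K\ge K_0$.*

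*If $0<W\le\frac14K\ln K$, the whole spectrum is purely absolutely continuous.*

*If $W\ge\frac14K\ln K$, the spectrum is*

- *purely absolutely continuous where $K\Phi(a-C_0,b)>W$;*
- *pure point where $K\Phi(a+C_0,b)<W$.*

*Proof.* A fixed energy is almost surely not an eigenvalue, so the two endpoints of the spectrum can be ignored. The first range of $W$ is treated in Appendix B. In the second range we begin by showing that
$$WI^\pm=\Phi(a,b)+O(1/|a|)\qquad\text{for }|a|\ge a_0 . \tag{17}$$

The quantities averaged in the first two lines of Eq. (16) are integrals of $\beta$ and $q$ over an interval of length $O(W)$. They are therefore always $O(\ln W)$ and $O(\ln^2W)$, respectively.

On the event $|S|\le|a|/2$, and for $|v|\le1$, they differ from their values at $S=v=0$ by at most $C(|S|+1)/|a|$ and $C|S|\ln W/|a|$. The complementary event has probability at most $C\gamma/|a|$. Lemma 2(i) and Eq. (12) now give
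$$WB_1^\pm=\mathcal B(a)+\mathcal B(b)+O\Big(\frac1{|a|}\Big),\qquad WQ_1^\pm=\mathcal Q(a)+\mathcal Q(b)+O\Big(\frac{\ln W}{|a|}\Big).$$

If $a\ge a_0$, then $Wf^\pm=1-O(\gamma/a)$. The number $R=(2\ln^2a+2\ln^2b+\pi^2/3)^{1/2}$ is of order $\ln W$. Hence $W\sqrt{f^\pm Q_1^\pm}=R+O(1/a)$.

If $a\le-a_0$, Lemma 2(ii) gives $Wf^+\le C\gamma^2/a^2$. Hence $W\sqrt{f^+Q_1^+}\le C\gamma\ln W/|a|=O(1/|a|)$. This proves Eq. (17).

Next let $|a|<a_0$. The right sides of Eq. (16) increase with $a$ when $b$ and the law of $S$ are held fixed. We may replace $a$ by $a_0$ to bound $I^+$, and by $-a_0$ to bound $I^-\ge B_1^-$. The corresponding estimates above used only Lemma 2(i), so
$$\Phi(-a_0,b)-C\le WI^-\le WI^+\le\Phi(a_0,b)+C. \tag{18}$$

Finally, $\partial_a\Phi\ge1/(1+|a|)$. Shifting $a$ by $d>0$ in either direction therefore changes $\Phi$ by at least $\ln(1+d)/(1+|a|)$. For a large enough constant $C_0$, Eqs. (17) and (18) imply
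$$\Phi(a-C_0,b)\le WI^-\le WI^+\le\Phi(a+C_0,b).$$
The Proposition completes the proof. ∎

To read off the phase diagram, differentiate Eq. (2). For large $b$ and $|a|<b$,
$$0\le\partial_b\Phi\le3/b,\qquad \partial_b\Phi<\partial_a\Phi. \tag{19}$$
For $a>1$, the last inequality holds because $(R+2\ln x)/x$ decreases for $x\ge1$. So $\Phi$ decreases as $|\omega|$ increases.

**Corollary.** *Consider box disorder.*

*(a) Let $W_\circ=(\frac12+o(1))K\ln K$ be the positive root of*
$$W=K\ln\Big(1+\frac W{2\sqrt K}\Big).$$
*For large $K$, the whole spectrum is purely absolutely continuous if $0<W<W_\circ-C\sqrt K$. It is pure point near its edges if $W>W_\circ+C\sqrt K$.*

*(b) Fix $g\in(\frac12,4)$, let $W=gK\ln K$, and let $K$ be large depending on $g$. Let $\omega_c$ be the positive root of $K\Phi(a,b)=W$. The spectrum is purely absolutely continuous for $|\omega|<\omega_c-C_0-1$, and pure point for $|\omega|>\omega_c+C_0+1$. The position of $\omega_c$ is as follows.*

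| Range of $g$ | $\omega_c-W/2$ |
|---|---|
| $\frac12<g<1$ | $K^{1-g+o(1)}$ |
| $1<g<1+\sqrt2$ | $O(1)$ |
| $1+\sqrt2<g<4$ | $-K^{\nu+o(1)}$, with $\nu=\sqrt{2g(g-2)}-g+1$ |

*Proof.* (a) At the spectral edge, $a=-2\sqrt K$ and $b=W+2\sqrt K$. Shifting $a$ by $C_0$ changes $K\Phi$ by $O(\sqrt K)$. For $W\ge\frac14K\ln K$, the function $W-K\ln(1+W/2\sqrt K)$ has derivative $1-o(1)$. The claim follows from Theorem 1 and monotonicity in $|\omega|$.

(b) We have $b=K^{1+o(1)}$. For $0\le\nu\le1$, the ratio $\Phi(a,b)/\ln K$ tends to $1-\nu$ at $a=-K^\nu$, and to $1+\nu+\sqrt{2+2\nu^2}$ at $a=K^\nu$. This gives the table, and shows that $|a|=o(b)$ at $\omega_c$. By Eq. (19), a unit change of $a$ there outweighs any bounded change of $b$. So the inequalities of Theorem 1 hold at $\omega_c\mp(C_0+1)$, and monotonicity extends them to the stated ranges. ∎

## VII. Critical disorder at the band center

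When $a\approx b$, the terms of first order in $S$ and $v$ cancel in Eq. (16), and we can go one order further. Put
$$\phi(W)=\Phi(W/2,W/2)=2\Big(L+\sqrt{L^2+\pi^2/12}\Big),\qquad L=\ln(W/2).$$
On $W\ge\frac14K\ln K$, the function $W-K\phi(W)$ has derivative $1-o(1)$. It has a unique zero there, $W_*=(4+o(1))K\ln K$.

**Theorem 2.** *Consider box disorder, fix $\delta>0$, and let $K$ be large depending on $\delta$.*

- *If $W>W_*-(1-\delta)/\ln K$, the whole spectrum is pure point.*
- *If $0<W<W_*-(1+\delta)/\ln K$, the spectrum is purely absolutely continuous in an interval around $\omega=0$.*

*Proof.* By Eq. (19) and the symmetry of Eq. (2) in $a,b\ge1$,
$$K\Phi(a+C_0,b)\le K\phi(W+C_0)=K\phi(W)+o(1).$$
At $\omega=0$ we also have $K\Phi(a-C_0,b)=K\phi(W)+o(1)$. Theorem 1 therefore settles the case $|W-W_*|\ge1$.

Let $|W-W_*|<1$. For $a,b>\mathrm e$, concavity of $\ln^2x$ gives
$$\Phi(a,b)\le\phi(a+b)-\Big(\frac{b-a}{b+a}\Big)^2 .$$
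Since $KW^{-1/2}\to\infty$, the localization condition of Theorem 1 holds at $|\omega|=W^{3/4}$. By monotonicity it holds for all larger $|\omega|$.

For $|\omega|\le W^{3/4}$ we claim that, uniformly,
$$WI^\pm=\Phi(a,b)\,\big[1-(1+o(1))\,r\big],\qquad r=4K/W^2. \tag{20}$$
Note that $r\ln W$ is of order $1/W$. Fix a small $\tau>0$ and split the averages in Eq. (16) into three events.

1. *The event $|S|\le(\frac12-\tau)W$.* Expand to second order in $S-v$, using $|1/a-1/b|\le CW^{-5/4}$ and Lemma 2(i). In the first line of Eq. (16), the deviation from $\ln(ab)$ contributes at most $CW^{-5/4}+C_\tau K/W^2=o(r\ln W)$. In the second line, the bound $|q'(x)|\le Cx^{-2}\ln x$ gives a deviation $o(r\ln^2W)$. The event in the third line always occurs.

2. *The event $|S|\ge(\frac12+\tau)W$.* By Lemma 2(iii), its probability is $(1+O(\tau)+o(1))r$. The interval of integration is at distance at least $\tau W/2$ from the origin. The first two averaged quantities are thus at most $C_\tau$ and $C_\tau\ln W$, a vanishing fraction of their values at $S=0$. The event in the third line never occurs.

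3. *The remaining event.* Its probability is $(O(\tau)+o(1))r$. The first two averaged quantities are $O(\ln W)$ and $O(\ln^2W)$.

Each of $WB_1^\pm$, $WQ_1^\pm$ and $Wf^\pm$ therefore equals its value at $S=v=x=0$, multiplied by $1-(1+O(\tau)+o(1))r$. Since $\tau$ is arbitrary, Eqs. (11) and (15) give Eq. (20).

Now $K\phi(W)\,r=(1+o(1))/\ln K$. At $\omega=0$ this yields
$$W(KI^\pm-1)=(1+o(1))(W_*-W)-\frac{1+o(1)}{\ln K}.$$
Since $\Phi(a,b)\le\phi(W)$, the same expression is an upper bound for all $|\omega|\le W^{3/4}$. Part (a) of the Proposition gives the first statement. Part (b), with continuity of $\Phi$ and uniformity in Eq. (20), gives the second. ∎

At $\omega=0$, Eq. (1) reads $W=4KL+4/W$. Call its large root $W_{\rm AIK}$. Since $\phi(W)-4L=(\pi^2/12+o(1))/L$, we obtain
$$W_*-W_{\rm AIK}=\Big(\frac{\pi^2}{12}+o(1)\Big)\frac K{\ln K}. \tag{21}$$
So the relative error of the formula of Ref. [2] is of order $1/\ln^2K$, which supports its claim of high accuracy. Its absolute error diverges, and extended states survive beyond the predicted threshold.

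## VIII. Application to smooth distributions

For a general density, the analogue of $\Phi/W$ is
$$I_0(\omega,W)=\langle\beta(\omega-\epsilon)\rangle+\sqrt{W^{-1}p(\omega/W)\,\langle q(\omega-\epsilon)\rangle}, \tag{22}$$
with $\beta$ and $q$ from Eq. (14). It involves only the bare distribution of $\epsilon$.

**Theorem 3.** *Let $p$ be Lipschitz with $p(x)=O(x^{-2})$, and let $g_0>0$. There are $K_0$ and $C$, depending on $p$ and $g_0$, such that for $K\ge K_0$ and $W\ge g_0K\ln K$ the spectrum is*

- *purely absolutely continuous where $KI_0>1+C/W$;*
- *pure point where $KI_0<1-C/W$.*

*Proof.* Let $F_0$ be the density of $\omega-\epsilon$. It is bounded by $C/W$ and has Lipschitz constant $C/W^2$. By Lemma 2(i),
$$|F(x+v)-F_0(x)|\le C/W^2\qquad\text{for all }x\text{ and }|v|\le2 .$$
Use this bound for $|x|\le W^2$. For $|x|>W^2$, use $\beta\le W^{-2}$ and $q\le CW^{-2}\ln W$. It follows that $f^\pm$, $B_1^\pm$ and $Q_1^\pm$ differ from the corresponding quantities in Eq. (22) by $O(W^{-2})$, $O(W^{-2}\ln W)$ and $O(W^{-2}\ln^2W)$.

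Fix a small $\tau>0$ and suppose first that $p(\omega/W)\le\tau$. Then
$$W\langle\beta(\omega-\epsilon)\rangle\le2\tau\ln W+C,\qquad W\langle q(\omega-\epsilon)\rangle\le C\ln^2W .$$
By Eq. (12), both $KI_0$ and $KI^+$ are at most $C\sqrt\tau+o(1)<\frac12$.

Suppose instead that $p(\omega/W)>\tau$. Then $\omega$ lies in the support of $\epsilon$, and $WF_0(x)\ge\tau/2$ for $|x|\le cW$. The three quantities in Eq. (22) are at least $c/W$, $c\ln W/W$ and $c\ln^2W/W$. Hence $I^\pm=I_0\,(1+O(1/W))$.

In both cases the Proposition gives the claim. ∎

At $\omega=0$, integration by parts and Eq. (15) evaluate Eq. (22) with relative error $O(1/W)$. For the standard Cauchy and Gaussian densities one finds, respectively,
$$WI_0\simeq\frac2\pi\Big(\ell+\sqrt{\ell^2+\pi^2/6}\Big),\qquad \ell=\ln W,$$
$$WI_0\simeq\sqrt{\frac2\pi}\Big(\ell+\sqrt{\ell^2+\pi^2/8}\Big),\qquad \ell=\ln W+\tfrac12(\ln2-\gamma_E),$$
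where $\gamma_E$ is Euler's constant.

## IX. Discussion

Equation (10) shows what the effective distribution of Ref. [2] leaves out. If the matrix at $s=1$ had rank one, its eigenvalue would be its trace, $2\ln(ab)/W$. This reproduces Eq. (1), apart from the small terms on its right. But for $a\gg1$, neglecting $S$, Eq. (15) gives
$$W^2\,(fQ_1-B_1^2)\simeq\ln^2(b/a)+\pi^2/3 .$$
The constant $\pi^2/3$ is responsible for Eq. (21). The term $\ln^2(b/a)$ contributes at leading order once $a/b$ is a negative power of $K$.

Recently Tonetti, Cugliandolo and Tarzia [13] made a non-rigorous large-$K$ evaluation of the mobility edge. They describe a branch emerging from the spectral edge at $W_{\min}$, and we claim no priority for the second line of Eq. (2) as a prediction. Their bulk branch is $W=2K\ln(ab)$, up to a self-energy shift. Like Eq. (1), it gives $a=K^{g/2-1+o(1)}$ for $2<g<4$. The Corollary shows that the true exponent is smaller throughout this range. In particular, the mobility edge stays near $W/2$ until $g=1+\sqrt2$, rather than leaving at $g=2$.

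Bapst [6] also compares numerical thresholds with non-rigorous asymptotic formulas, and we do not claim that the first correction in $1/\ln K$ is new as a prediction. Our contribution is the closed form together with the error bounds.

The constant $K_0$ is not explicit, and the theorems say nothing about small $K$. As a numerical illustration only, write Eq. (20) at the band center as $W=K\phi(W)[1-4(K-1)/W^2]$, since $S$ has $K-1$ terms. For $K=2$ the root is $18.13$. The numerical solution of the full integral equation gives $18.17$ [14], while Eq. (1) gives $17.65$.

Two questions are left open. We do not prove that there is exactly one transition inside each window, as Ref. [7] does for its class of densities. We also do not address the ergodicity of the extended states.

## X. Conclusion

At large connectivity, the localization threshold is given with high accuracy by the larger eigenvalue of a $2\times2$ matrix. For box disorder this fixes the phase diagram up to a bounded shift of one end of the disorder interval, and the critical disorder up to $o(1/\ln K)$. Extended states persist beyond the threshold of Ref. [2] by $(\pi^2/12+o(1))K/\ln K$. The range of disorder with no localized states extends to $(\frac12+o(1))K\ln K$, and the constant $\frac12$ is optimal.

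## Appendix A: Proof of Lemma 1

Constants here may depend on $K$, $W$, $p$ and $\omega$, but not on $n$.

*Step 1: positivity.* The support of $\omega-\epsilon$ has no isolated points and meets $(-2\sqrt K,2\sqrt K)$. It therefore contains a point $w=2\sqrt K\cos\theta$ with $\theta/\pi$ irrational.

By Eq. (5), the support of $X$ in $\mathbb R\cup\{\infty\}$ is invariant under $x\mapsto1/(w-Kx)$. This map is conjugate to an irrational rotation, so $X$ has full support. Then $S$ has a density and full support. Since $p$ is bounded, and bounded below on some interval, $F$ is continuous and strictly positive.

*Step 2: passing to matrix norms.* Let $T$ be a real matrix of determinant one and norm $\rho$. If a unit vector $e$ makes an angle $\varphi$ with the contracting direction of $T$, then
$$\|Te\|^2=\rho^2\sin^2\varphi+\rho^{-2}\cos^2\varphi. \tag{A1}$$

The variable $1/X$ has a bounded density. It is also a sum of $K+1$ independent terms whose densities are $O(x^{-2})$. If the sum equals $x$, one term has modulus at least $|x|/(K+1)$. So the density of $1/X$ is at most $C/(1+x^2)$, which means that the direction of $(1,X)$ has a bounded angular density.

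Averaging over this direction, Eq. (A1) bounds the mean of $\|Te\|^{-1}$ by $C(1+\ln\rho)/\rho\le C_s\rho^{-s}$, for any $s\in(0,1)$. Hence
$$\langle\|T_ne\|^{-1}\rangle\le C_s\langle\|T_n\|^{-1}\rangle^s .$$
Suppose the bound in the lemma fails. Taking $s$ close to one, we find that $K^n\langle\|T_n\|^{-1}\rangle$ is unbounded.

*Step 3: contracting an arbitrary vector.* Start Eq. (4) from any $v_0\in\mathbb R\cup\{\infty\}$, and restrict to the event $|\xi_1|,|\xi_2|,|\xi_3|\le3$. Since $F$ is bounded below on $[-3,3]$, the following hold in turn:

- $|v_1|\le1$ with probability at least $c$;
- $v_2$ has density at least $c/v^2$ on $|v|\ge1$;
- $1/v_3=\xi_3-v_2$ has density at least $c/(1+x^2)$ everywhere.

So these three *mixing steps* produce a direction whose law dominates $c$ times the uniform law. They increase the norm by a factor at most $4^3=64$.

Now apply, in order, three mixing steps, $n$ arbitrary steps with product $T$, three more mixing steps, and one step with $\xi\in[10^4,10^4+1]$.

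With probability at least $c/\|T\|$, the first mixing steps end within an angle $1/\|T\|$ of the contracting direction of $T$. By Eq. (A1), $T$ then expands the vector by at most $\sqrt2$.

With conditional probability at least $c$, the last $\xi$ lies in the stated range and the second mixing steps end within an angle $\|t(\xi)\|^{-2}$ of the contracting direction of $t(\xi)$. The last step then multiplies the norm by at most $\sqrt2\cdot10^{-4}$.

Since $2\cdot64^2<10^4$, we obtain
$$\inf_{\|e\|=1}\mathbb P(\|T_{n+7}e\|<1)\ge c\,\langle\|T_n\|^{-1}\rangle .$$
By Step 2 we can therefore fix $n$ such that
$$\mu:=K^n\inf_{\|e\|=1}\mathbb P(\|T_ne\|<1)>1. \tag{A2}$$

*Step 4: the contradiction.* For $\eta>0$ put $Y_i=\mathrm{Im}\,G_i/(1+|G_i|^2)$. Given the subtrees of the children of $i$, this takes each value at most twice as a function of $\epsilon_i$. So its law has no atoms. Fix $\pi_0\in(0,1)$ with $\pi_0<(\mu-1)K^{-2n}$, and choose $y(\eta)$ such that $\mathbb P(Y_i>y(\eta))=\pi_0$.

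For a site $x$ at depth $n$, let $T^x$ and $e_x$ be the matrix and unit vector of the path from $x$ to the root. Equation (3) gives $\mathrm{Im}\,v_k\ge|v_k|^2\,\mathrm{Im}\,v_{k-1}$. By Eq. (9),
$$Y_{\rm root}\ge Y_x\,\|T^xe_x\|^{-2}. \tag{A3}$$

Let $\mathcal E_x$ be the event $Y_x>y(\eta)$. Let $\mathcal F_x$ be the event that $\|T^xe_x\|<1$ for the real limiting values at $\eta=0$. The limiting matrix $T^x$ is independent of the subtree at $x$, so Eq. (A2) gives $\mathbb P(\mathcal E_x\cap\mathcal F_x)\ge\pi_0\mu K^{-n}$.

The $K^n$ events $\mathcal E_x$ are independent. By inclusion–exclusion,
$$\mathbb P\Big(\bigcup_x(\mathcal E_x\cap\mathcal F_x)\Big)\ge\mu\pi_0-K^{2n}\pi_0^2 .$$
As $\eta\to0$, all the $T^x$ and $e_x$ converge almost surely. By Eq. (A3), the union above implies $Y_{\rm root}>y(\eta)$, outside an event whose probability tends to zero. Thus $\pi_0\ge\mu\pi_0-K^{2n}\pi_0^2$, contrary to the choice of $\pi_0$. ∎

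## Appendix B: Box disorder with $W\le\frac14K\ln K$

Let $K$ be large and $|\omega|<W/2+2\sqrt K$.

*The case $K/2\le W\le\frac14K\ln K$.* By Eq. (7) and Markov's inequality,
$$\mathbb P(|S|>\sqrt K+1)\le\eta+\sqrt K\,\langle|X|\wedge\sqrt K\rangle=O(K^{-1/2}\ln K).$$
Outside this event, the interval $[-a+S-v,\ b+S-v]$ contains $[4\sqrt K,K/8]$ for all $|v|\le1$. Hence
$$WI^-\ge WB_1^-\ge(\tfrac12-o(1))\ln K>W/K,$$
and part (b) of the Proposition applies.

*The case $0<W\le K/2$.* We use the $\ell^1$ character of the delocalization criterion, which was pointed out in Ref. [4]. Here $|\omega-\epsilon_i|\le b$, and $b+1\le\theta^2K$ for some $\theta\in(0,1)$.

Suppose that $G(\omega-i0)$ is almost surely finite, nonzero and real. Write $0$ for the root and $x^-$ for the parent of $x$, with $0^-$ an auxiliary site. Define
$$\psi(0^-)=1,\qquad \psi(x)=G_x\,\psi(x^-),$$
and, for each child $y$ of $x$,
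$$\chi(0^-)=0,\qquad\chi(0)=1,\qquad \chi(y)=\frac{(\omega-\epsilon_x)\chi(x)-\chi(x^-)}K .$$
Both functions satisfy the Schrödinger equation at every site of the branch. By induction, $|\chi|\le\theta^n$ at depth $n$.

The Wronskian $\chi(x)\psi(x^-)-\chi(x^-)\psi(x)$ equals one at the root. At each site it equals the sum of its values over the children. Summing over depth $n$ and using Eq. (9), we get
$$1\le\sqrt2\,\theta^{n-1}\sum_x\sqrt{\psi(x^-)^2+\psi(x)^2}=\sqrt2\,\theta^{n-1}\sqrt{1+G_0^2}\,\sum_x\|T^xe_x\|^{-1}.$$
Divide by $\sqrt{1+G_0^2}$ and take expectations. This gives $K^n\langle\|T_ne\|^{-1}\rangle\ge c\,\theta^{-n}$, which contradicts Lemma 1. Hence (AC) applies. ∎
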